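# Sharp Limits on Recurrence and Convergence for Weakly Contracting Systems in ℓ₁-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jafarpour, Cisneros-Velarde, and Bullo showed that trajectories converge when a piecewise analytic system has an equilibrium and is weakly contracting in a weighted $\ell_1$-norm. We determine, up to absolute constants, how far this result can be made quantitative. Consider a time-invariant, locally Lipschitz system in $\mathbb R^n$ that is weakly contracting in such a norm on a convex invariant set. First, we prove a lower bound on recurrence: a trajectory that has reached distance $r$ from its initial state never comes back closer than $r/(Kn)$, where $K$ is an absolute constant. Second, the speed at time $t$ is at most $Kn/t$ times the initial distance to any equilibrium in the set. Neither bound depends on a Lipschitz constant or requires analyticity or monotonicity. Third, the flow system on a directed ring shows that both bounds are optimal up to the value of $K$. Finally, for cooperative systems on a box, we obtain a small explicit constant and a dimension-free energy inequality.

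## I. Introduction

*Problem description.* A weakly contracting system never increases the distance between two trajectories. In the Euclidean norm this allows periodic orbits, as the harmonic oscillator shows. Jafarpour, Cisneros-Velarde, and Bullo [1, Theorem 21] showed that weighted $\ell_1$- and $\ell_\infty$-norms behave differently: if the vector field is piecewise real analytic and has an equilibrium, then all trajectories converge. The $\ell_1$ case covers compartmental and flow networks.

Their argument uses the invariance principle and gives no estimates. How close can an $n$-dimensional system of this kind come to having a periodic orbit, and how long can it keep moving? The $\ell_1$-ball has $2^n$ facets, so a nonlinear system might conceivably imitate a rotation with exponential accuracy in $n$. We show that the best possible accuracy has order $1/n$.

*Literature review.* Convergence of bounded trajectories of nonexpansive semigroups on finite-dimensional $\ell_1$-spaces goes back to Akcoglu and Krengel [2]. Duvall and Sontag [3, Theorem 2] give a short proof of convergence for analytic vector fields and arbitrary polyhedral norms. These results are qualitative.

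Rates are known under additional assumptions. Exponential convergence follows from a Hurwitz linearization or from double contraction [1, Theorems 19 and 24], and linear-exponential bounds follow from local strong contraction [4]. If the vector field is a nonexpansive map minus the identity, then bounds of order $t^{-1/2}$ hold in every normed space [5], [6]. This last assumption fixes a time scale, and the bounds deteriorate for stiff systems. For convex gradient flows in Hilbert spaces, Brezis [7] proved a bound of order $1/t$ that is unaffected by stiffness.

The role of the dimension is classical for linear systems. Dmitriev and Dynkin [8] showed that the eigenvalues $\zeta$ of an $n$-state Markov generator satisfy $|\Im\zeta|\le\cot(\pi/n)|\Re\zeta|$, with equality for a pair of eigenvalues of the directed ring. Aldous and Shepp [9] proved a related limit on the regularity of absorption times. We know of no published recurrence bound or stiffness-independent rate that is polynomial in the dimension for nonlinear $\ell_1$-nonexpansive flows.

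*Contribution.* We consider time-invariant, locally Lipschitz systems $\dot x=f(x)$ that are weakly contracting on a convex invariant set $C$. The norm is $\|x\|=\|Rx\|_1$, where $R\in\mathbb R^{m\times n}$ has rank $n$. The weighted $\ell_1$-norms of [1, Theorem 21] are the case $m=n$. With an absolute constant $K$, we prove that every trajectory in $C$ satisfies
$$
\|x(t)-x(0)\|\ \ge\ \frac1{Km}\max_{0\le s\le t}\|x(s)-x(0)\| .
$$
If $x^*\in C$ is an equilibrium, then also
$$
\|f(x(t))\|\ \le\ \frac{Km}{t}\,\|x(0)-x^*\| .
$$
Whether or not an equilibrium exists, the speed converges to $\inf_C\|f\|$.

The ring of Dmitriev and Dynkin attains both bounds up to constants. Thus arbitrary nonlinearity, stiffness, and inhibitory interactions improve on this linear example by at most a constant factor.

The main difficulty is that the chords of a nonlinear trajectory may pass through very many orthants. We replace the trajectory by an implicit Euler polygon whose step is as large as accuracy permits. Numerical damping suppresses rapid reversals of the polygon. As a result, the rates of change of its chord lengths cluster around $O(m)$ values, and the gaps between these values force a loss of speed.

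*Paper organization.* Section II fixes notation. Section III studies implicit Euler polygons, and Section IV proves the main theorem. Section V treats the ring and cooperative networks. The Appendix proves a classical approximation lemma.

## II. Notation

Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let $\phi(t,x)$ be the flow of
$$
\dot x=f(x). \tag{1}
$$
A set is invariant if solutions starting in it exist and remain in it for all $t\ge0$. Throughout, $R\in\mathbb R^{m\times n}$ has rank $n$ and $\|x\|=\|Rx\|_1$. We write $a_+=\max\{a,0\}$.

A vector $g$ *supports* $u$ if $g^\top u=\|u\|$ and $g^\top u'\le\|u'\|$ for all $u'$. For example, $R^\top\operatorname{sign}(Ru)$ supports $u$.

**Definition 1 (Weak contraction).** System (1) is *weakly contracting* on a convex invariant set $C$ if
$$
\|\phi(t,x)-\phi(t,y)\|\le\|x-y\|\qquad\text{for all }x,y\in C,\ t\ge0 . \tag{2}
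$$

The matrix measure condition $\mu(Df(x))\le0$ on $C$, used in [1], implies (2). From now on, (1) is weakly contracting on $C$. Trajectories whose initial states form a Cauchy sequence converge uniformly, by (2). Hence the same assumptions hold on $\operatorname{cl}(C)$, and in proofs we take $C$ to be closed.

We use two consequences of (2). First, $\|x(t+h)-x(t)\|$ is nonincreasing in $t$, so the *speed* $\|f(x(t))\|$ is nonincreasing. Second,
$$
g^\top(f(x)-f(y))\le0\qquad\text{if }x,y\in C\text{ and }g\text{ supports }x-y. \tag{3}
$$
Indeed, $g^\top(\phi(t,x)-\phi(t,y))$ is maximal at $t=0$.

## III. Implicit Euler polygons

### A. Construction and backtracking

The first lemma is classical [10], [11]. The Appendix contains a proof.

**Lemma 2 (Existence and accuracy).** Let $z_0\in C$ satisfy $\|f(z_0)\|\le1$. There is a sequence in $C$ with $z_k=z_{k-1}+f(z_k)$ for $k\ge1$, such that

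1. $\|f(z_k)\|$ is nonincreasing in $k\ge0$;
2. $\|z_k-\phi(k,z_0)\|\le\sqrt k$.

Fix such a sequence for the rest of this section, and put $z_k=z_0$ for $k<0$. Define
$$
w_k=z_k-z_{k-1},\qquad v_k=\|w_k\| .
$$
Let $Z:\mathbb R\to C$ be the piecewise linear curve with $Z(k)=z_k$. For integers $k\le l$, the excess of arc length over chord length is
$$
e(k,l)=\sum_{j=k+1}^l v_j-\|z_l-z_k\|\ \ge0 .
$$

**Lemma 3 (Total backtracking).** For every integer $h\ge0$,
$$
E_h:=\sum_{k\in\mathbb Z}e(k,k+h)\le\frac{h^3-h}{6}.
$$

*Proof.* Let $1\le k<l$, and let $g$ support $z_l-z_k$. Then
$$
\|z_l-z_{k-1}\|\ge\|z_l-z_k\|+g^\top w_k,\qquad
\|z_{l-1}-z_k\|\ge\|z_l-z_k\|-g^\top w_l .
$$
By (3), $g^\top w_k\ge g^\top w_l$. Adding the two inequalities gives
$$
2\|z_l-z_k\|\le\|z_l-z_{k-1}\|+\|z_{l-1}-z_k\|,
$$
which is the standard recursion for implicit schemes [11]. Equivalently,
$$
e(k-1,l)+e(k,l-1)\le2e(k,l)+v_k-v_l .
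$$
For $k\le0$ and $l>k$, the same inequality holds with $v_k-v_l$ replaced by $0$, because $e(k-1,l)=e(k,l)$ and $e(k,l-1)\le e(k,l)$.

Put $l=k+h$ with $h\ge1$, and sum over $k\in\mathbb Z$. Since $1\ge v_1\ge v_2\ge\cdots$, we obtain
$$
E_{h+1}+E_{h-1}\le2E_h+\sum_{k\ge1}(v_k-v_{k+h})\le2E_h+h .
$$
As $E_0=E_1=0$, induction shows that all $E_h$ are finite and that $E_{h+1}-E_h\le h(h+1)/2$. Summing gives the claim. ∎

### B. Sign patterns along chords

Put $Y=RZ$, and fix an integer $H\ge1$. For a noninteger $s>0$, define
$$
a(s,l)=\sum_{i=1}^m\dot Y_i(s)\operatorname{sign}\big(Y_i(l)-Y_i(s)\big),\qquad
A(s)=\{a(s,l):l\in\mathbb Z,\ s<l\le s+H\}.
$$
The set $A(s)$ lists the rates at which $Z(s)$ approaches the next $H$ vertices. It is piecewise constant in $s$.

**Lemma 4 (Clustering of approach rates).** For every integer $L\ge1$, there is a function $V\ge0$ with
$$
\int_0^\infty V(s)\,ds\le\frac{48H^2}{L}
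$$
such that, for almost every $s>0$, the set $A(s)$ is covered by at most $2mL$ closed intervals of total length at most $V(s)$.

*Proof.* *(Step 1: short excursions are rare.)* Call a level $b\in\mathbb R$ regular for coordinate $i$ if it differs from all values $Y_i(k)$, $k\in\mathbb Z$. At a regular level, the solutions $s_1<s_2<\cdots$ of $Y_i(s)=b$ lie in distinct open intervals $(k-1,k)$, and $Y_i-b$ changes sign at each of them. Call the intervals $[s_p,s_{p+1}]$ *excursions*, and set
$$
\Gamma(\eta)=\sum_{i=1}^m\int_{\mathbb R}\#\{\text{excursions of }Y_i\text{ at level }b\text{ of duration}\le\eta\}\,db .
$$

Let $c_i(b)$ be the number of crossings of level $b$ during $[k,l]$. The variation of $Y_i$ on $[k,l]$ equals $\int c_i(b)\,db$, while $|Y_i(l)-Y_i(k)|=\int(c_i(b)\bmod2)\,db$. Therefore
$$
e(k,l)\ge\sum_i\int(c_i(b)-1)_+\,db .
$$
The integrand counts the excursions contained in $[k,l]$.

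For an integer $h\ge1$, an excursion of duration at most $h$ lies in at least $h$ of the windows $[k,k+2h]$. Lemma 3 gives $h\Gamma(h)\le E_{2h}\le4h^3/3$. Rounding up, we obtain
$$
\Gamma(\eta)\le\tfrac43\lceil\eta\rceil^2\le3\eta^2\qquad(\eta\ge2). \tag{4}
$$

*(Step 2: repeated returns are rare.)* Outside a countable set of times $s$, the level $Y_i(s)$ is regular whenever $\dot Y_i(s)\ne0$. For such $s$ and $i$, call $t\in(s,s+H]$ a *return* if $Y_i(t)=Y_i(s)$, and let $r_i(s)$ be the number of returns. Put $r_i(s)=0$ if $\dot Y_i(s)=0$. Note that $r_i(s)\le H$.

Fix a regular level and an integer $1\le j\le H$. If $r_i(s_p)\ge j$, then the $j$ excursions following $s_p$ have total duration at most $H$. At least $j/2$ of them have duration at most $2H/j$. Each excursion occurs in this way for at most $j$ indices $p$. Hence
$$
\#\{p:r_i(s_p)\ge j\}\le2\,\#\{\text{excursions of duration}\le2H/j\}.
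$$
Integrate over the levels, and substitute $b=Y_i(s)$ on each nonconstant linear piece. By (4),
$$
\sum_i\int_0^\infty|\dot Y_i(s)|\,\mathbf 1\{r_i(s)\ge j\}\,ds\le2\Gamma(2H/j)\le\frac{24H^2}{j^2}.
$$
Define $V(s)=2\sum_i|\dot Y_i(s)|(r_i(s)-L)_+$. Summing over $j>L$ gives $\int_0^\infty V\le48H^2/L$.

*(Step 3: the covering.)* Cut $(s,s+H]$ at the first $\min\{L,r_i(s)\}$ returns of each coordinate $i$. This produces at most $mL+1\le2mL$ pieces, and no cut is at an integer. Within a piece, $a(s,l)$ changes with $l$ only when $l$ passes one of the remaining returns. A return of coordinate $i$ changes the $i$th summand by $2|\dot Y_i(s)|$. Thus the ranges of $a(s,\cdot)$ on the pieces have diameters summing to at most $V(s)$. ∎

### C. Loss of speed

The next lemma shows that the polygon cannot keep a speed much larger than its long-range drift $\lambda$. Extracting dissipation from the gaps in a finite set of values has a precedent in the martingale argument of [9].

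**Lemma 5 (Speed of a polygon with bounded drift).** Let $\lambda\ge0$, let $1/\epsilon$ be a positive integer, and put $M=10^7m\epsilon^{-4}$ and $N=M^2$. Suppose that
$$
\|z_l-z_k\|\le\lambda(l-k)+10M\qquad(0\le k\le l\le N). \tag{5}
$$
Then $v_N\le\lambda+2\epsilon$.

*Proof.* Suppose not. Then $v_k>\lambda+2\epsilon$ for $1\le k\le N$. Set $H=10M/\epsilon$ and $J=[\lambda+\epsilon,\lambda+2\epsilon]$.

*(Step 1: a decreasing potential.)* Fix $\nu\in J$. For $0\le k\le N-1$ and $s\in[k-1,k]$, define
$$
G_k(s)=\max_{k\le l\le N}\big(\|z_l-Z(s)\|-\nu(l-s)\big),\qquad F_k=G_k(k).
$$
Each $G_k$ is convex. By (5), $F_0\le10M$. For $k\ge1$, we have $G_k(k-1)\le F_{k-1}$.

Let $k\ge1$. Since $F_k\ge v_{k+1}-\nu>0$, a maximizer $l$ for $F_k$ satisfies $l>k$. Let $g$ support $z_l-z_k$. Comparing $l$ with $l-1$ gives
$$
\|z_l-z_k\|-g^\top w_l\le\|z_{l-1}-z_k\|\le\|z_l-z_k\|-\nu .
$$
Together with (3), this yields $g^\top w_k\ge g^\top w_l\ge\nu$. Since $Z(s)=z_k-(k-s)w_k$,
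$$
G_k(s)\ge F_k+(k-s)(g^\top w_k-\nu)\ge F_k .
$$
The convex function $G_k$ is therefore minimal at its right endpoint. Consequently it is positive and nonincreasing.

*(Step 2: its rate of decrease.)* Let $G_k$ be differentiable at $s\in(k-1,k)$, and now let $l$ be a maximizer for $G_k(s)$. By (5) and convexity of the norm,
$$
0<G_k(s)\le10M-\epsilon(l-s).
$$
Hence $s<l<s+H$. Put $g=R^\top\operatorname{sign}(Y(l)-Y(s))$. The affine function
$$
s'\mapsto g^\top(z_l-Z(s'))-\nu(l-s')
$$
lies below $G_k$ and touches it at $s$. Thus $G_k'(s)=\nu-a(s,l)$. As $G_k'(s)\le0$, it follows that
$$
-G_k'(s)\ge\operatorname{dist}(\nu,A(s)).
$$
Integrating and summing over $1\le k\le N-1$ gives
$$
\int_0^{N-1}\operatorname{dist}(\nu,A(s))\,ds\le F_0-F_{N-1}\le10M . \tag{6}
$$

*(Step 3: averaging over $\nu$.)* Apply Lemma 4 with $L=20000\,\epsilon^{-3}$, so that $\int_0^\infty V\le0.24\,\epsilon N$. Put $\delta=\epsilon/(16mL)$. For almost every $s$, the $\delta$-neighborhood of $A(s)$ has measure at most $V(s)+4mL\delta=V(s)+\epsilon/4$. Hence
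$$
\int_J\operatorname{dist}(\nu,A(s))\,d\nu\ge\delta\big(\tfrac34\epsilon-V(s)\big).
$$
Integrating (6) over $J$, and using $N\ge75$, we find
$$
10M\epsilon\ge\delta\big(\tfrac34\epsilon(N-1)-0.24\,\epsilon N\big)\ge\tfrac12\delta\epsilon M^2 .
$$
Thus $M\le20/\delta=6.4\cdot10^6m\epsilon^{-4}$, contradicting the choice of $M$. ∎

## IV. Recurrence and convergence of weakly contracting systems

For $\lambda\ge0$ and $x\in C$, define the *excess displacement*
$$
\Delta_\lambda(x)=\sup_{t\ge0}\big(\|\phi(t,x)-x\|-\lambda t\big)\in[0,\infty].
$$
It is nonincreasing in $\lambda$ and, by (2), nonincreasing along trajectories. If $\Delta_\lambda(x)=0$, then $\|f(x)\|\le\lambda$.

**Lemma 6 (Halving the excess displacement).** Let $v,D>0$, and let $1/\epsilon$ be a positive integer. If $\|f(x_0)\|\le v$ and $\Delta_\lambda(x_0)\le D$, then
$$
\Delta_{\lambda+2\epsilon v}(\phi(T,x_0))\le\frac D2
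\qquad\text{for }T=\frac{10^7mD}{8\epsilon^4v}.
$$

*Proof.* Let $M$ and $N$ be as in Lemma 5. Multiply $R$ by $8M/D$ and $f$ by $D/(8Mv)$. This change of units reduces the claim to the case $v=1$, $D=8M$, and $T=N$.

Write $x(t)=\phi(t,x_0)$, and take the polygon of Lemma 2 with $z_0=x_0$. For $0\le k\le l\le N$,
$$
\|z_l-z_k\|\le\|x(l)-x(k)\|+2M\le\lambda(l-k)+10M .
$$
By Lemma 5, $v_k\le\lambda+2\epsilon$ for all $k\ge N$. For $0\le t\le N$, comparison with $z_N$ and $z_{N+\lfloor t\rfloor}$ gives
$$
\|x(N+t)-x(N)\|\le(\lambda+2\epsilon)t+1+M+\sqrt2M\le(\lambda+2\epsilon)t+4M .
$$
For $t>N$, the left side is at most $\lambda t+8M\le(\lambda+2\epsilon)t$. Hence $\Delta_{\lambda+2\epsilon}(x(N))\le4M=D/2$. ∎

**Theorem 7 (Recurrence and speed bounds).** There is an absolute constant $K$ with the following property. Let the locally Lipschitz system (1) be weakly contracting on a convex invariant set $C$ in the norm $\|x\|=\|Rx\|_1$, where $R\in\mathbb R^{m\times n}$ has rank $n$. Then every trajectory $x(\cdot)$ in $C$ satisfies:

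(i) for every $t>0$,
$$
\|x(t)-x(0)\|\ge\frac1{Km}\max_{0\le s\le t}\|x(s)-x(0)\|;
$$

(ii) for every $t>0$, $y\in C$, and $\gamma\in(0,1]$,
$$
\|f(x(t))\|\le(1+\gamma)\|f(y)\|+\frac{Km}{\gamma^3t}\|x(0)-y\|,
$$
and in particular $\|f(x(t))\|\to\inf_C\|f\|$;

(iii) if $x^*\in C$ is an equilibrium, then $x(t)$ converges to an equilibrium in $\operatorname{cl}(C)$, and
$$
\|f(x(t))\|\le\frac{Km}{t}\|x(0)-x^*\|\qquad(t>0).
$$

*Proof.* Write $v(t)=\|f(x(t))\|$. We first show that, for an absolute constant $K_1\ge1$ and all $\lambda\ge0$,
$$
v(t)\le(1+\gamma)\lambda+\frac{K_1m}{\gamma^3t}\,\Delta_\lambda(x(0)). \tag{7}
$$
We may assume that $D=\Delta_\lambda(x(0))$ is finite and positive. Put $\epsilon=1/\lceil16/\gamma\rceil$, so that $\gamma/17\le\epsilon\le\gamma/16$.

Let $\bar v>0$ satisfy $\bar v\ge v(0)$. Apply Lemma 6 successively for $j=1,2,\dots$, with speed bound $\bar v$, accuracy $\epsilon/j^2$, and excess bound $2^{1-j}D$. The slope increases in total by $2\epsilon\bar v\sum_jj^{-2}\le4\epsilon\bar v$. The total time is
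$$
T_\infty=\frac{K_0mD}{\epsilon^4\bar v},\qquad K_0=\frac{10^7}{8}\sum_{j\ge1}j^82^{1-j}<\infty .
$$
For $t\ge T_\infty$, we therefore have $\Delta_{\lambda+4\epsilon\bar v}(x(t))\le2^{-j}D$ for every $j$. Thus $v(t)\le\lambda+4\epsilon\bar v$.

Given any $t>0$, choose $\bar v=v(0)+K_0mD/(\epsilon^4t)$. Then $t\ge T_\infty$, and so
$$
v(t)\le\lambda+4\epsilon v(0)+\frac Bt,\qquad B=4K_0m\epsilon^{-3}D .
$$
The same argument applies from time $t/2$, since $\Delta_\lambda(x(t/2))\le D$. It gives
$$
v(t)\le\lambda+4\epsilon\,v(t/2)+\frac{2B}t .
$$
Iterate this inequality. Since $4\epsilon\le\gamma/4\le1/4$ and $v$ is bounded,
$$
v(t)\le\frac{\lambda}{1-4\epsilon}+\frac{2B}{t}\sum_{j\ge0}(8\epsilon)^j\le(1+\gamma)\lambda+\frac{4B}{t}.
$$
This proves (7).

For part (i), fix $P>0$ and put
$$
\delta=\|x(P)-x(0)\|,\qquad r=\max_{0\le s\le P}\|x(s)-x(0)\| .
$$
By (2), $\|x(jP+s)-x(s)\|\le j\delta$ for all $s\ge0$ and integers $j\ge0$. Hence $\Delta_{\delta/P}(x(0))\le r$. For $s\in[0,P]$ and $j\ge1$, inequality (7) with $\gamma=1$ gives
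$$
\|x(s)-x(0)\|\le2j\delta+Pv(jP)\le(2j+2)\delta+\frac{K_1mr}{j}.
$$
Taking $j=\lceil2K_1m\rceil$ and maximizing over $s$ yields $r\le4(j+1)\delta\le16K_1m\delta$.

For part (ii), comparison with the trajectory from $y$ gives
$$
\|x(t)-x(0)\|\le2\|x(0)-y\|+t\|f(y)\| .
$$
Apply (7) with $\lambda=\|f(y)\|$. The limit follows by letting $t\to\infty$ and then varying $\gamma$ and $y$.

For part (iii), take $y=x^*$ and $\gamma=1$. The trajectory is bounded, so it has an accumulation point $\bar x$. This point is an equilibrium because $v(t)\to0$. Since $\|x(t)-\bar x\|$ is nonincreasing, $x(t)\to\bar x$.

All three parts hold with $K=16K_1$. ∎

**Remark 8 (Comparison with literature).** Part (iii) adds a rate to the $\ell_1$ cases of [1, Theorem 21] and [3, Theorem 2]. Part (ii) also covers the unbounded alternative of the dichotomy in [1, Theorem 19]. It has the form of Brezis's estimate
$$
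\|\dot x(t)\|_2\le\|\nabla U(y)\|_2+\|x(0)-y\|_2/t
$$
for the gradient flow of a convex function $U$ [7], although no potential is assumed here. Part (i) is a nonlinear counterpart of the eigenvalue bound in [8].

**Remark 9 (Other polyhedral norms).** For the norm $\|Rx\|_\infty$, supporting vectors can be chosen among the $2m$ signed rows of $R$. The corresponding set $A(s)$ has at most $2m$ points, so the conclusion of Lemma 4 is immediate and Theorem 7 holds as well. Writing the $\ell_1$-norm on $\mathbb R^n$ in this way requires $m=2^{n-1}$. Lemmas 3 and 4 are what remove this exponential factor.

## V. Application to network systems

### A. Flow on a directed ring attains the bounds

For $n\ge3$, consider
$$
\dot x_j=x_{j-1}-x_j,\qquad j\in\mathbb Z/n\mathbb Z . \tag{8}
$$
This is the flow system of [1, Theorem 27] on a directed ring, with zero input. It is weakly contracting on $\mathbb R^n$ in the $\ell_1$-norm, and the origin is an equilibrium.

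**Theorem 10 (Optimality).** System (8) has a nonzero trajectory and times $P,\tau>0$ such that

(i) $\displaystyle 0<\|x(P)-x(0)\|_1\le\frac{17}{n}\|x(P/2)-x(0)\|_1$;

(ii) $\displaystyle\|\dot x(\tau)\|_1\ge\frac{n}{\pi e\,\tau}\|x(0)\|_1$.

*Proof.* Put $\beta=2\sin^2(\pi/n)$, $\omega=\sin(2\pi/n)$, and $u_j(\theta)=\cos(2\pi j/n-\theta)$. For every $\theta$, a solution of (8) is
$$
x(t)=e^{-\beta t}u(\theta+\omega t).
$$

For part (i), let $P=2\pi/\omega$ and $\rho=e^{-\pi\tan(\pi/n)}$. Then $x(P/2)=-\rho x(0)$ and $x(P)=\rho^2x(0)$. The ratio of the two distances is
$$
\frac{1-\rho^2}{1+\rho}=1-\rho\le\pi\tan(\pi/n)\le\frac{17}{n}.
$$

For part (ii), there is a phase $\psi$, independent of $\theta$, such that
$$
\dot x(t)=2\sin(\pi/n)\,e^{-\beta t}u(\theta+\omega t+\psi).
$$
Let $\tau=1/\beta$, and choose $\theta$ so that $\theta+\omega\tau+\psi$ maximizes $\|u(\cdot)\|_1$. Then
$$
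\tau\|\dot x(\tau)\|_1\ge\frac{\|x(0)\|_1}{e\sin(\pi/n)}\ge\frac{n}{\pi e}\|x(0)\|_1 . \qquad ∎
$$

**Remark 11 (What cannot be improved).**

1. In the setting of Theorem 7 with $m=n$, the least dimension in which a nonconstant trajectory can close up with relative error at most $\delta\in(0,1)$ is $\Theta(1/\delta)$.
2. Multiplying (8) by a positive constant moves $\tau$ to any prescribed time. Thus the worst-case speed in Theorem 7(iii) has order $n/t$ for every $n\ge3$ and $t>0$.
3. The trajectories above lie in an invariant plane. Restricting to it gives examples with two states and $R\in\mathbb R^{m\times2}$. Hence $m$ cannot be replaced by a function of the state dimension when $R$ is rectangular.
4. The scalar system $\dot x=-x^{2k+1}$, with $k\ge1$, has speed of order $t^{-1-1/(2k)}$. No fixed exponent larger than $1$ is therefore possible, even for polynomial systems and with a constant depending on the trajectory.

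### B. Cooperative systems admit small constants

The constant $K$ produced above is very large. A direct argument is available for *cooperative* systems, meaning those whose flow preserves the componentwise order. For a trajectory $x(\cdot)$, put
$$
W(s,t)=\sum_{i=1}^n\Big(\max_{[s,t]}x_i-\min_{[s,t]}x_i\Big).
$$

**Theorem 12 (Cooperative systems).** Let $C$ be an invariant product of intervals on which (1) is cooperative and weakly contracting in the $\ell_1$-norm. For every trajectory in $C$ and every $T>0$,

(i) $\displaystyle\int_0^T\|\dot x(s)\|_2^2\,ds\le\|\dot x(0)\|_1\,W(0,T)$;

(ii) $\displaystyle\|\dot x(T)\|_1\le\frac{24n}{T}\|x(0)-x^*\|_1$ for every equilibrium $x^*\in C$.

*Proof.* Write $v(s)=\|\dot x(s)\|_1$, and assume $v(0)>0$. The lower and upper corners of the bounding box of $x([s,t])$ belong to $C$. Their images after time $h$ bound $x([s+h,t+h])$ from below and above. By (2), $W(s+h,t+h)\le W(s,t)$. Hence the function
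$$
F_\nu(s)=\max_{s\le t\le T}\big(W(s,t)-\nu(t-s)\big)\ge0
$$
is nonincreasing in $s$. It is also Lipschitz in $(\nu,s)\in[0,v(0)]\times[0,T]$.

For $t>s$, define
$$
I(s,t)=\{i:\dot x_i(s)(x_i(u)-x_i(s))\ge0\text{ for all }u\in[s,t]\},\qquad
b(s,t)=\sum_{i\in I(s,t)}|\dot x_i(s)| .
$$
If $i\notin I(s,t)$, then $x_i(s)$ lies strictly between the extremes of $x_i$ on $[s,t]$, and a small change of $s$ does not affect them. If $i\in I(s,t)$ and $\dot x_i(s)\ne0$, then $x_i(s)$ is one of these extremes. Coordinates with $\dot x_i(s)=0$ have no first-order effect. It follows that, for $h$ of either sign,
$$
W(s+h,t)\ge W(s,t)-b(s,t)h+o(h).
$$

Let $0<s<T$ and $0<\nu<v(s)$. Then $F_\nu(s)>0$, so a maximizer satisfies $t>s$. Wherever $F_\nu$ is differentiable, we get
$$
-F_\nu'(s)=b(s,t)-\nu\ge0 .
$$
The sets $I(s,t)$ decrease with $t$. Thus all values $b(s,t)$ are partial sums of the numbers $|\dot x_i(s)|$, taken in an order that depends only on $s$. Therefore $-F_\nu'(s)$ is at least the distance from $\nu$ up to the next partial sum.

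For part (i), the integral of this distance over $0<\nu<v(s)$ is $\frac12\|\dot x(s)\|_2^2$. Since $W(0,t)\le v(0)t$, we also have $F_\nu(0)\le W(0,T)(1-\nu/v(0))$. Hence
$$
\frac12\int_0^T\|\dot x\|_2^2\,ds\le\int_0^{v(0)}F_\nu(0)\,d\nu\le\frac12v(0)W(0,T).
$$

For part (ii), put $r=\|x(0)-x^*\|_1$. Twice the oscillation of a real function is at most its variation plus the distance between its endpoint values. Thus $2W(0,t)\le v(0)t+2r$, and $F_\nu(0)\le r$ for $\nu\ge v(0)/2$.

Suppose $\ell=v(T)-v(0)/2>0$. For each $s$, the partial sums divide $(v(0)/2,v(T))$ into at most $n$ intervals. Integrating over this range and over $s$, and using the Cauchy–Schwarz inequality, gives $T\ell^2/(2n)\le\ell r$. So in all cases
$$
v(T)\le\tfrac12v(0)+\frac{2nr}{T}.
$$
The distance to $x^*$ is nonincreasing, so we may apply this estimate on $[3t/4,t]$. With $S=\max_{t\le T}tv(t)$, we obtain $S\le\frac23S+8nr$. Hence $S\le24nr$. ∎

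## VI. Conclusion

For time-invariant systems that are weakly contracting in an $\ell_1$-norm on a convex subset of $\mathbb R^n$, the smallest relative return distance has order $1/n$. When an equilibrium exists, the worst-case speed has order $n/t$ times the initial distance to it. A linear ring attains both orders.

The best constants remain open. We also do not know whether the factor $1+\gamma$ in Theorem 7(ii) can be removed, or whether the linear dependence on $n$ persists on nonconvex invariant sets, where implicit Euler polygons need not exist.

## Appendix: Proof of Lemma 2

*(Step 1: existence.)* Let $z\in C$ and $\tau>0$. The map
$$
u\mapsto\frac{\tau z+\phi(\tau,u)}{1+\tau}
$$
is a strict contraction of the closed convex set $C$. Its fixed point $u_\tau$ satisfies
$$
u_\tau-z=\frac{\phi(\tau,u_\tau)-u_\tau}{\tau},\qquad
(1+\tau)\|u_\tau-z\|=\|\phi(\tau,u_\tau)-z\|\le\|u_\tau-z\|+\tau\|f(z)\| .
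$$
Thus $\|u_\tau-z\|\le\|f(z)\|$. Any accumulation point $z^+\in C$ as $\tau\to0$ satisfies $z^+=z+f(z^+)$ and $\|f(z^+)\|\le\|f(z)\|$. Repeating the construction gives the sequence and the first claim.

*(Step 2: accuracy.)* Put $x(t)=\phi(t,z_0)$ and $d_k(t)=\|x(t)-z_k\|$. Let $k\ge1$, let $d_k$ be differentiable at $t>0$, and let $g$ support $x(t)-z_k$. By (3),
$$
\dot d_k(t)=g^\top f(x(t))\le g^\top(z_k-z_{k-1})\le d_{k-1}(t)-d_k(t).
$$
Moreover, $d_0(t)\le t$ and $d_k(0)\le k$.

Let $S_k$ be a sum of $k$ independent exponential random variables of mean $1$, and put $b_k(t)=\mathbb E|S_k-t|$. Then
$$
b_k(t)=\int_{-\infty}^te^{s-t}b_{k-1}(s)\,ds .
$$
Hence $\dot b_k=b_{k-1}-b_k$, with $b_k(0)=k$ and $b_0(t)=t$ for $t\ge0$. Induction on $k$ gives $d_k\le b_k$ on $[0,\infty)$. In particular, $d_k(k)\le\mathbb E|S_k-k|\le\sqrt k$. ∎
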